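\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled]{algorithm}

\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\epsilon}
\newcommand{\reg}{\operatorname{reg}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}

\title{Bounded Proper Scoring in Logarithmic Time:\\ Lower Bounds and Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much of a probability estimate over $n$ labels must be read in order to score it with a bounded proper scoring rule. A rule is judged by its multiplier, the worst ratio of squared loss to the rule's regret. For a conditional probability tree read in $r$ rounds of $q$ probes, with $qr\ge\log n$, we prove that the best multiplier of a randomized rule is $\Theta(D\log(D+1))$, where $D=\lceil \log n/(r\log q)\rceil$. For deterministic rules that read the path to the observed label it is $\Theta(\log n\log\log n)$, against the $\log^2 n$ of Beygelzimer et al. Without a tree, a deterministic bounded strictly proper rule must read $\lceil n/2\rceil$ of the probabilities, and this many suffice. A randomized rule reading $q=o(n)$ of them can achieve multiplier $(\frac12+o(1))\ln(n/q)$ and no better.
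\end{abstract}

\section{Introduction}

The conditional probability tree of Beygelzimer, Langford, Lifshits, Sorkin and Strehl~\cite{cpt} predicts the probability $Q(y\mid x)$ of one of $n$ labels in $O(\log n)$ time. Can such a prediction be scored as quickly as it is made? A score should be proper, so that the true probabilities minimize it, and bounded, so that its empirical average concentrates. Log loss reads a single probability but is unbounded. The Brier score~\cite{brier} is bounded but reads all $n$.

The experiments in~\cite{cpt} use $(1-Q(y\mid x))^2$, which is bounded and fast. Contrary to a remark in Section~2 of that paper, this score is not proper for $n\ge3$. When the truth is $(\frac12,\frac14,\frac14)$, reporting it costs $\frac{13}{32}$ in expectation, while reporting $(\frac35,\frac15,\frac15)$ costs only $\frac25$.

The theorems of~\cite{cpt} do not depend on that remark, and they supply a valid substitute. The average squared loss of the regressors on the path to $y$ is bounded, proper and fast. Its weakness is that the squared loss of the whole tree can be of order $\log^2 n$ times the regret of this score. The $k$-way construction of~\cite{cpt} lowers this \emph{multiplier} to $O((\log_k n)^2)$ by reading $(k-1)\log_k n$ numbers. We determine how far the multiplier can be lowered by other bounded proper rules.

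The same question arises for autoregressive sequence models, which are conditional probability trees with $\log n$ proportional to the sequence length. There, reading the path to $y$ is teacher forcing, and reading adaptively includes generating from the model.

\subsection{Main Results}

In Section~\ref{sec:block} we give a rule that reads the same $(k-1)\log_k n$ numbers and has multiplier at most $12\log_k n\,\ln(1+\log_k n)$. Section~\ref{sec:tradeoff} shows that this is optimal up to a constant factor, for every $k$, among deterministic rules that choose what to read from the label alone. In particular, the second logarithm cannot be removed.

The same section gives the full tradeoff for randomized rules that read the tree in $r$ adaptive rounds of $q$ probes, where $qr\ge\log n$. The best multiplier is
\[
\Theta\big(D\log(D+1)\big),\qquad D=\left\lceil\frac{\log n}{r\log q}\right\rceil .
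\]
Thus a constant multiplier needs $n^{\Omega(1)}$ probes if the number of rounds is constant, and $\Omega(\log n/\log\log n)$ rounds if the number of probes is polylogarithmic. The lower bounds do not assume that the rule is continuous or that it is a sum of losses at the nodes.

Section~\ref{sec:flat} treats estimators with no tree, for which a probe returns the probability of one label. A deterministic bounded strictly proper rule exists if and only if it may make $\lceil n/2\rceil$ probes, even when the probes are adaptive. For randomized rules we find the best multiplier including its leading constant.

With a total budget of $\Theta(\log n)$ probes, the results are as follows.
\begin{center}
\begin{tabular}{|l|l||c|}
\hline
Estimator & Rule & Best multiplier\\
\hline
no tree & deterministic & $\infty$\\
no tree & randomized & $(\frac12+o(1))\ln n$\\
tree & deterministic, one round & $\Theta(\log n\log\log n)$\\
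tree & randomized, one round & $\Theta(\log n)$\\
tree & randomized, $\log n$ rounds & $\Theta(1)$\\
\hline
\end{tabular}
\end{center}
One case is left open. Our lower bound covers deterministic rules that read a tree in several rounds, but we do not know whether it is tight for them.

\subsection{Prior Work}

For $n\ge3$, log loss is essentially the only proper rule that depends on $Q(y\mid x)$ alone~\cite{savage,bernardo}. Theorem~\ref{thm:half} extends the resulting unboundedness from one probe to any number below $n/2$. Dawid, Lauritzen and Parry~\cite{dlp} describe the differentiable proper rules that read a fixed neighborhood of $y$. Some of these, such as ratio matching, are bounded, read $O(\log n)$ probabilities, and are strictly proper on strictly positive distributions. It follows from Section~\ref{sec:det} that their multiplier is infinite. Haghtalab, Musco and Waggoner~\cite{hmw} point out that locality, properness and concentration conflict, and avoid the conflict by allowing only calibrated estimates.

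For trees, Wydmuch et al.~\cite{plt} extend the analysis of~\cite{cpt} to strongly proper losses at the nodes, again adding errors along the path. The closest work is that of Rohatgi et al.~\cite{rohatgi} on misspecified sequence models of length $d$. They obtain an approximation factor $\tilde O(d)$ in squared Hellinger distance from a smoothed log loss, given the true conditional probabilities of the observed tokens. They also prove an $\Omega(d)$ barrier for learners that work one token at a time. Their quantity is different from ours, and neither lower bound implies the other. Ours assumes properness, but it allows arbitrary nonadditive rules, probes off the observed path and adaptivity, and it is tight including logarithmic factors.

Langford~\cite{langford} asks for a logarithmic time reduction to squared loss regression with a constant multiplier. There the loss is fixed and the estimator may be redesigned. Here the estimator is fixed and the loss may be redesigned.

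Several of our tools are borrowed. Grouping the levels of the tree comes from~\cite{cpt}, and building a proper rule from a convex function from~\cite{savage}. Proper losses computed from samples of the model appear in~\cite{fkw}, smoothing of both label and forecast in~\cite{shao}, and hashing of labels into buckets in~\cite{mach}. Lemma~\ref{lem:hide} is a round-by-round progress argument of the kind used in parallel query complexity~\cite{nemirovski}.

\subsection{Outline}

Section~\ref{sec:setting} defines rules and multipliers. Section~\ref{sec:tree} treats trees, and Section~\ref{sec:flat} treats estimators without a tree. The last two sections can be read independently.

\section{Problem Setting}\label{sec:setting}

Let $Y$ be a set of $n\ge2$ labels. Our guarantees hold for each observation $x$ separately and can be averaged over $x$, so we fix $x$ and omit it. As in~\cite{cpt}, the \emph{squared loss} of a distribution $Q$ on $Y$, when the truth is $P$, is
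\[
\ell_P(Q)=\sum_{y}P(y)\,\big(P(y)-Q(y)\big)^2 .
\]
We write $\log$ for the base 2 logarithm and $e_y$ for the unit vector at $y$.

An \emph{estimator} is an array $f$ of real numbers that determines a distribution $Q_f$. For a \emph{tree estimator}, $n=2^d$, the labels are the binary strings of length $d$, and the nodes are the shorter strings. The entry $f_v\in[0,1]$ is the probability of going right at node $v$, and $Q_f(y)$ is the product of the probabilities of the steps leading to $y$. For a \emph{flat estimator}, the array is the probability vector $Q_f$ itself.

A \emph{rule} is an algorithm, possibly randomized, that is given a label $y$, probes entries of $f$, and outputs a loss in $[0,1]$. So every rule in this paper is bounded. A rule uses \emph{$r$ rounds of $q$ probes} if in each of $r$ rounds it reads at most $q$ entries, chosen using $y$, its coins and the answers from earlier rounds. Other computation is free. Let $S(f,y)$ be the expected output. For $u\in\R_+^Y$ and a distribution $P$, define
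\[
H(u)=\inf_f\sum_y u_yS(f,y),\qquad \reg_P(f)=\sum_yP(y)S(f,y)-H(P).
\]
The rule is \emph{proper} if $\reg_P(f)=0$ whenever $Q_f=P$, and \emph{strictly proper} if, in addition, the regret is positive whenever $Q_f\ne P$. The \emph{multiplier} of a proper rule is the least $C\le\infty$ such that
\[
\ell_P(Q_f)\le C\,\reg_P(f)\qquad\text{for all $P$ and $f$.}
\]
A finite multiplier implies strict properness. Taking $P$ and $Q_f$ to be different point masses shows that $C\ge1$.

We use some standard facts about $H$~\cite{hb}. By its definition, $H$ is concave and positively homogeneous, and its slope in each coordinate lies in $[0,1]$. Say that $f$ \emph{represents} $u\neq0$ if $Q_f$ is proportional to $u$. For a proper rule and such an $f$,
\[
H(u')\le\sum_y u'_yS(f,y)=H(u)+\sum_y(u'_y-u_y)S(f,y)\qquad\text{for all }u'.
\]
Hence, if $f_t$ is any estimator representing $u+te_y$, then $S(f_t,y)$ is a supergradient of $t\mapsto H(u+te_y)$. It is therefore nonincreasing in $t>0$, and
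\begin{equation}\label{eq:int}
H(u+me_y)-H(u)=\int_0^m S(f_t,y)\,dt .
\end{equation}
For a strictly proper rule, the supergradient inequality is strict when $u'$ is not proportional to $u$. So $m\mapsto H(me_a+e_b)$ is strictly concave for any two labels $a\ne b$.

\section{Scoring Given a Tree}\label{sec:tree}

We first describe a family of rules for tree estimators, and then prove that it gives the optimal tradeoff.

\subsection{The Block Rule}\label{sec:block}

Fix an integer $h\ge1$ and let $D=\lceil d/h\rceil$. Cutting the tree at depths $h,2h,\dots$ divides it into \emph{blocks} of height at most $h$, and the path to each label crosses $D$ of them. We name a block by its top node $v$. Its \emph{exits} are the nodes or labels just below it. For an exit $c$, let $Q_v(c)$ be the product of the step probabilities from $v$ to $c$, so that $Q_v$ is a distribution on the exits.

Errors accumulate along a path only when its steps have probability close to~1. We therefore use a loss with high curvature there. Define $\psi$ on $[0,1]$ by
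\[
\psi(0)=\psi'(0)=0,\qquad \psi''(t)=\frac1{1+1/D-t},
\]
and put $\Lambda=\psi'(1)=\ln(D+1)$ and $\rho(t)=\psi'(t)-\psi(t)/t$ for $t>0$. By convexity, both $\psi'$ and $\rho$ take values in $[0,\Lambda]$. The output of Algorithm~\ref{alg:block} thus lies in $[0,1]$.

\begin{algorithm}[ht]
\caption{Block Rule (tree estimator $f$, label $y$, block height $h$)}\label{alg:block}
\begin{enumerate}
\item Pick one of the $D$ blocks on the path to $y$ uniformly at random, and call it $v$.
\item Let $b$ be the exit of $v$ on the path to $y$.
\item Draw an exit $c$ from $Q_v$.
\item Output $\big[\Lambda-\psi'(Q_v(b))+\rho(Q_v(c))\big]/(2\Lambda)$.
\end{enumerate}
\end{algorithm}

\subsubsection{Analysis of the Block Rule}

\begin{theorem}\label{thm:block}
The block rule is proper. For every distribution $P$, tree estimator $f$ and label $y$,
\[
\big(P(y)-Q_f(y)\big)^2\le 12\,D\ln(D+1)\,\reg_P(f).
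\]
In particular, its multiplier is at most $12D\ln(D+1)$.
\end{theorem}

\begin{proof}
Let $B(p,\hat p)=\psi(p)-\psi(\hat p)-(p-\hat p)\psi'(\hat p)\ge0$. Let $P(v)$ be the true probability of reaching block $v$ and, when this is positive, let $P_v$ be the true distribution of its exit. For $b\sim P_v$ and $c\sim Q_v$,
\[
\E\big[-\psi'(Q_v(b))+\rho(Q_v(c))\big]=\sum_c\big[B(P_v(c),Q_v(c))-\psi(P_v(c))\big].
\]
So the expected loss is a term depending only on $P$, plus
\[
\frac1{2\Lambda D}\sum_{v:P(v)>0}P(v)\sum_cB(P_v(c),Q_v(c)).
\]
This quantity is nonnegative and vanishes when $Q_f=P$. Hence the rule is proper and the quantity equals $\reg_P(f)$. Keep only the $D$ terms on the path to $y$ and apply Lemma~\ref{lem:product}. (In a block with $P(v)=0$, choose $P_v$ arbitrarily.)
\end{proof}

It remains to compare two products.

\begin{lemma}\label{lem:product}
For all $p_1,\dots,p_D,\hat p_1,\dots,\hat p_D\in[0,1]$,
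\[
\Big(\prod_i p_i-\prod_i\hat p_i\Big)^2\le6\sum_i\Big(\prod_{j<i}p_j\Big)B(p_i,\hat p_i).
\]
\end{lemma}

\begin{proof}
Put $A_i=\prod_{j<i}p_j$, $Z_i=\prod_{j>i}\hat p_j$ and $w_i=1/D+(1-p_i)+(1-\hat p_i)$. The difference of the products equals $\sum_iA_i(p_i-\hat p_i)Z_i$. By Cauchy--Schwarz, its square is at most
\[
\Big(\sum_iA_i\frac{(p_i-\hat p_i)^2}{w_i}\Big)\Big(\sum_iA_iZ_i^2w_i\Big).
\]
Between $p_i$ and $\hat p_i$ we have $\psi''\ge1/w_i$, so $(p_i-\hat p_i)^2/w_i\le2B(p_i,\hat p_i)$. The second factor is at most $1+\sum_iA_i(1-p_i)+\sum_iZ_i(1-\hat p_i)$. Each of these two sums telescopes to at most~1.
\end{proof}

\subsection{The Optimal Tradeoff}\label{sec:tradeoff}

\begin{theorem}\label{thm:main}
For tree estimators, the best multiplier of a proper rule is $\Theta(D^*\log(D^*+1))$, with absolute constants, in each of the following cases.
\begin{enumerate}
\item[(a)] The rule is randomized and uses $r$ rounds of $q$ probes, where $q\ge2$ and $qr\ge\log n$, and
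\[
D^*=\left\lceil\frac{\log n}{r\log q}\right\rceil .
\]
\item[(b)] The rule is deterministic and uses one round of $q\ge\log n$ probes, and
\[
D^*=\left\lceil\frac{\log n}{\log(2q/\log n)}\right\rceil .
\]
\end{enumerate}
\end{theorem}

The conditions on the budget say that the rule has enough probes to compute $Q_f(y)$. For the budget $q=(k-1)\log_kn$ of~\cite{cpt}, part (b) has $D^*=\Theta(\log_k n)$.

\begin{proof}[Proof of the upper bounds]
For (a), let $g=\lceil\frac12\log q\rceil$ and run Algorithm~\ref{alg:block} with $h=rg$. In each round, probe the next $g$ nodes on the path to $b$. Also probe the top $g$ levels of the subtree at the current end of the path being sampled, and extend that path by $g$ steps. This takes $g+2^g-1\le4^{g-1}+1\le q$ probes per round.

For (b), let $h=\lfloor\log(2q/d)\rfloor$. Probe every node of the $D$ blocks on the path to $y$, and output the expectation of Algorithm~\ref{alg:block}. A block of height $h'\le h$ has $2^{h'}-1\le h'2^{h-1}$ nodes, so there are at most $d2^{h-1}\le q$ probes.

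In both cases $D\le2D^*$, and Theorem~\ref{thm:block} applies.
\end{proof}

The lower bounds occupy Sections~\ref{sec:comb}--\ref{sec:core}. We restrict the rule to one random label and $D$ labels that branch off its path at widely spaced nodes. A rule that is given one of these $D$ labels can rarely find the later branching nodes, and this forces $H$ to be nearly a sum of $D$ binary entropies. A multiplier of $C$ makes a typical one of these entropies have slope $\Omega(\log D/C)$ near the boundary. Boundedness limits the sum of the slopes to a constant.

\subsubsection{The Comb Construction}\label{sec:comb}

Fix a proper rule with multiplier $C<\infty$. Subtract $H(e_y)$ from its output on label $y$, which changes neither the probes nor the regret. Now $H(e_y)=0$ and $0\le S\le1$, and the outputs on any one label still lie in an interval of length one. For every label $z$ we have $S(f,z)=\reg_{e_z}(f)\ge(1-Q_f(z))^2/C$, so
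\begin{equation}\label{eq:gamma}
S(f,z)\ge\gamma:=\frac1{4C}\qquad\text{whenever } Q_f(z)\le\tfrac12 .
\end{equation}
This is the only use we make of the multiplier. The lower bounds therefore also hold with $\ell_P$ replaced by squared Euclidean, Hellinger or total variation distance.

Fix a spacing $h\le d$, and from now on let $D=\lfloor d/h\rfloor$. A random \emph{comb} consists of a uniformly random label $z$ and \emph{teeth} $a_1,\dots,a_D$. Let $v_j$ be the prefix of $z$ of length $(j-1)h$. The label $a_j$ consists of $v_j$, then the complement of the next bit of $z$, and then fresh uniform bits. The pair $(z,a_j)$ is uniform among pairs of labels whose longest common prefix has length $(j-1)h$. Hence
\begin{equation}\label{eq:swap}
(z,a_j)\text{ and }(a_j,z)\text{ have the same distribution.}
\end{equation}
For $u\in\R_+^D$ and $m\ge0$, let
\[
G(u,m)=H\Big(\sum_ju_je_{a_j}+me_z\Big).
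\]

For $t\in[0,1]^D$, define an estimator $f^t$ as follows. At $v_j$ it steps toward $a_j$ with probability $t_j$, and toward $z$ otherwise. At the other nodes on the path to $z$ it steps toward $z$ with probability one. At the nodes below $v_j$ on the path to $a_j$ it steps toward $a_j$ with probability one. All remaining entries are~0. The vector $\sum_ju_je_{a_j}+me_z$ is represented by $f^t$ with
\begin{equation}\label{eq:t}
t_j=\frac{u_j}{m+\sum_{i\ge j}u_i}\qquad(\text{taking }0/0=0).
\end{equation}
This $t$ does not depend on the comb.

The last condition in the next definition is an approximate form of the grouping property of Shannon entropy.

\begin{definition}
A function $G$ on $\R_+^K\times\R_+$ is \emph{$(\gamma,\theta)$-branching} if the following hold.
\begin{enumerate}
\item[(i)] It is concave and positively homogeneous, it vanishes on the coordinate axes, and its slope in $m$ lies in $[0,1]$.
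\item[(ii)] Its slope in $m$ is at least $\gamma$ on the interval $0\le m\le\sum_iu_i$.
\item[(iii)] For every $j$, every $m$, and every $u$ that vanishes beyond coordinate $j$,
\[
\big|G(u,m)-G(u-u_je_j,\,m+u_j)-G(u_je_j,m)\big|\le\sum_{i<j}u_i\theta^{j-i}.
\]
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:branch}
Take any distribution on combs. Suppose that for all $t$ and all $i<j$, the rule run on $(f^t,a_i)$ probes $v_j$ with probability at most $\theta^{j-i}$, over the comb and the coins. Then $\E G$ is $(\gamma,\theta)$-branching. The same holds if we keep only a fixed subset of the teeth, renumbered in order.
\end{lemma}

\begin{proof}
Condition (i) is inherited from $H$, and (ii) follows from \eqref{eq:int} and \eqref{eq:gamma}.

For (iii), fix $u_j$ and $m$, and regard $\Gamma=G(u,m)-G(u-u_je_j,m+u_j)$ as a function of $u_1,\dots,u_{j-1}$. At the origin it equals $G(u_je_j,m)$. By \eqref{eq:t}, the two vectors being compared are represented by estimators $f^t$ and $f^{t'}$ that differ only at $v_j$. By \eqref{eq:int}, increasing $u_i$ changes $\E\Gamma$ at the rate $\E[S(f^t,a_i)-S(f^{t'},a_i)]$. With the same coins, the two runs have the same output unless the first probes $v_j$. So the rate is at most $\theta^{j-i}$ in absolute value. Raise $u_1,\dots,u_{j-1}$ from zero one at a time. For a subset of the teeth, give the other teeth zero mass throughout.
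\end{proof}

We can now prove the lower bounds from two further lemmas. Lemma~\ref{lem:hide} verifies the hypothesis of Lemma~\ref{lem:branch} for adaptive rules, and Lemma~\ref{lem:core} gives two inequalities for branching functions.

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
In each part, our spacing $h$ is within a constant factor of the denominator of $D^*$. If $h>d$, then $D^*=O(1)$ and the bound $C\ge1$ suffices. So we may assume $h\le d$, in which case $D=\Omega(D^*)$.

(a) Let $h=\lceil r\log(16q)+8\log d+12\rceil$. Since $d\le qr\le q^r$, we have $h\le26\,r\log q$. By Lemmas~\ref{lem:branch} and~\ref{lem:hide}, $\E G$ is $(\gamma,\theta)$-branching with $\theta\le1/(64d^4)$. By \eqref{eq:swap}, $\E G(e_j,D)=\E G(De_j,1)$. The two inequalities of Lemma~\ref{lem:core} now give $\frac\gamma2D\log(D+1)\le3$, that is,
\[
C\ge\tfrac1{24}D\log(D+1).
\]

(b) Here the set of probed nodes depends only on the label. Let $h=2\lceil\log(16q/d)\rceil$, so that $8\le h\le10\log(2q/d)$. Call $j$ \emph{good} if
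\begin{itemize}
\item on label $z$ the rule probes no prefix of $a_j$ of length at least $jh$, and
\item on label $a_j$ the rule probes no prefix of $z$ of length at least $jh$.
\end{itemize}
Given $z$, a probed node can violate the first condition for only one $j$, determined by the position where it first differs from $z$. It does so with probability at most $2^{1-h}$. By \eqref{eq:swap}, the second condition fails equally often. The expected number of indices that are not good is therefore at most $4q2^{-h}$. Since $2^h\ge h2^{h/2}\ge16qh/d$, this is at most $d/(4h)\le D/2$. So the number $K$ of good indices satisfies $\E K\ge D/2$.

Fix a comb. If $i<j$ and $i$ is good, the rule does not probe $v_j$ on label $a_i$. By Lemma~\ref{lem:branch}, the restriction of $G$ to the good teeth is $(\gamma,0)$-branching. Lemma~\ref{lem:core} gives
\[
\sum_{j\text{ good}}H(e_{a_j}+De_z)\ge\frac\gamma2K\log(K+1)-1,
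\qquad
\sum_{j\text{ good}}H(De_{a_j}+e_z)\le2 .
\]
Whether $j$ is good is a symmetric function of $z$ and $a_j$, so by \eqref{eq:swap} the two sums have the same expectation. Jensen's inequality yields $\frac\gamma2\cdot\frac D2\log(\frac D2+1)\le3$, and so $C=\Omega(D\log(D+1))$.
\end{proof}

\subsubsection{Hiding the Branching Nodes}\label{sec:hide}

\begin{lemma}\label{lem:hide}
Consider a rule with $r$ rounds of $q$ probes, and let $\theta=\sqrt{(16q)^r2^{-h}}$. For the random comb, every $t$, and all $i<j$, the rule run on $(f^t,a_i)$ probes $v_j$ with probability at most $\theta^{j-i}$.
\end{lemma}

\begin{proof}
Fix the coins of the rule and the fresh bits of all teeth, so that only $z$ is random. The first $k$ bits of $z$ then determine $f^t_v$ for every node $v$ that does not begin with those $k$ bits. The first $k_0=(i-1)h+1$ bits determine $a_i$.

For $l=1,\dots,r$, let $k_l$ be the least $k\ge k_{l-1}$ such that no node probed in round $l$ begins with the first $k$ bits of $z$. Nodes have length less than $d$, so $k_l\le d$. By induction, $k_l$ is a stopping time for the bits of $z$, and the first $k_l$ bits determine all answers through round $l$. They therefore determine the probes of round $l+1$, while the later bits remain uniform.

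Conditioned on the first $k_{l-1}$ bits, a union bound gives $\Pr[k_l-k_{l-1}>g]\le q2^{-g}$ for all integers $g\ge0$. So $k_l-k_{l-1}$ is stochastically dominated by $\lceil\log q\rceil$ plus a variable that equals $g\ge1$ with probability $2^{-g}$. The conditional expectation of $2^{(k_l-k_{l-1})/2}$ is thus at most
\[
\sqrt{2q}\,\sum_{g\ge1}2^{-g/2}\le4\sqrt q .
\]
Hence $\E\,2^{(k_r-k_0)/2}\le(16q)^{r/2}$. If $v_j$ is probed, then $k_r>(j-1)h$, so $k_r-k_0\ge(j-i)h$. By Markov's inequality, this has probability at most $(16q)^{r/2}2^{-(j-i)h/2}\le\theta^{j-i}$.
\end{proof}

\subsubsection{Analysis of Branching Functions}\label{sec:core}

\begin{lemma}\label{lem:core}
Let $G$ on $\R_+^K\times\R_+$ be $(\gamma,\theta)$-branching, where $K\le D$ and $\theta\le1/(64D^4)$. Then
\[
\sum_{j=1}^KG(e_j,D)\ge\frac\gamma2K\log(K+1)-1
\qquad\text{and}\qquad
\sum_{j=1}^KG(De_j,1)\le2 .
\]
\end{lemma}

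\begin{proof}
For the first inequality we give equal masses to a subset of the teeth. Let $k\le K$ be a power of two, let $I$ be a set of $k$ indices, and let $1_I$ be its indicator vector. For $j\in I$, let $n_j$ be the number of elements of $I$ larger than $j$. Applying (iii) to the elements of $I$ in decreasing order gives
\[
\Big|G(1_I,m)-\sum_{j\in I}G(e_j,m+n_j)\Big|\le2\theta k\qquad\text{for all }m.
\]
By (ii), $G(1_I,k)-G(1_I,k/2)\ge\gamma k/2$. By concavity, an increment of $G(e_j,\cdot)$ can only grow when the shift $n_j$ is removed. Therefore
\[
\sum_{j\in I}\big[G(e_j,k)-G(e_j,k/2)\big]\ge k\,(\gamma/2-4\theta).
\]
Averaging over all sets $I$ of size $k$ gives
\[
\sum_{j=1}^K\big[G(e_j,k)-G(e_j,k/2)\big]\ge K(\gamma/2-4\theta).
\]
Now sum over $k=1,2,4,\ldots\le K$. The number of terms lies between $\log(K+1)$ and $K$. The left side telescopes to at most $\sum_jG(e_j,D)$, and the total error is at most $4\theta K^2\le1$.

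For the second inequality we give the teeth rapidly decreasing masses. Let $\e=1/(4D^2)$, and for $0\le j\le K$ put
\[
F_j(m)=G\Big(\sum_{i\le j}\e^ie_i,\;m\Big),\qquad I_j=\big[2\e^{j+1},\ \e^j/D\big].
\]
The length of $I_j$ lies between $\e^j/(2D)$ and $\e^j/D$. Let $\sigma_j$ be the slope of the chord of $F_j$ over $I_j$. By (i), $\sigma_0=0$ and $\sigma_K\le1$. Since $\theta/\e\le1/(16D^2)$, condition (iii) gives
\[
F_j(m)=F_{j-1}(m+\e^j)+G(\e^je_j,m)+R_j(m),
\qquad
|R_j(m)|\le\sum_{i<j}\e^i\theta^{j-i}\le\frac{\e^j}{8D^2}.
\]
We bound the chord slope over $I_j$ of each of the three terms.

The shifted interval $I_j+\e^j$ ends at or before $2\e^j$, where $I_{j-1}$ begins. By concavity, the first term has slope at least $\sigma_{j-1}$.

The increase of the second term over $I_j$ is nonnegative. By (i), it equals
\[
\e^j\big[G(e_j,1/D)-G(e_j,2\e)\big]\ge\frac{\e^j}{D}\big[G(De_j,1)-2\e D\big].
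\]
So the second term has slope at least $G(De_j,1)-1/(2D)$.

The third term has slope at least $-2\cdot\frac{\e^j}{8D^2}\cdot\frac{2D}{\e^j}=-1/(2D)$.

Altogether, $\sigma_j\ge\sigma_{j-1}+G(De_j,1)-1/D$. Summing over $j$ gives $1\ge\sum_jG(De_j,1)-1$.
\end{proof}

\subsubsection{Other Trees}

Theorem~\ref{thm:main} also holds for any binary tree of depth $\Delta=O(\log n)$, with $\Delta$ in place of $\log n$ and constants depending on $\Delta/\log n$. This includes the trees built online in~\cite{cpt}.

For the upper bounds, pad short paths with blocks that have a single exit. For the lower bounds, let $s$ be the largest height of a complete binary tree whose subdivision is contained in the given tree. At most one of the two subtrees of the root can also attain $s$, so induction gives $n\le\sum_{i\le s}\binom{\Delta}{i}$, as in~\cite{eh}. Hence $s=\Omega(\log n)$. Extend the subdivision down to labels, and fix its nonbranching nodes to point along it. Any rule then restricts to a rule for the complete tree of height $s$, with no more probes and no larger multiplier.

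\section{Scoring Without a Tree}\label{sec:flat}

We now consider flat estimators, and write $Q$ for $f$. Probes may be fully adaptive throughout this section.

Both lower bounds examine what a rule does when it sees no mass except on the observed label. For a label $b$ and $t\in[0,1]$, the \emph{blank run} for $(b,t)$ runs the rule on label $b$, answering $t$ to a probe of $b$ and $0$ to every other probe. Suppose the rule makes at most $q\le n-2$ probes. Any $q$ such answers are consistent with some distribution, so the blank run also stops within $q$ probes and outputs a number in $[0,1]$.

\subsection{Deterministic Rules}\label{sec:det}

\begin{theorem}\label{thm:half}
For flat estimators, there is a deterministic proper rule with $\lceil n/2\rceil$ probes and multiplier at most~$6$. No deterministic rule with fewer probes is strictly proper.
\end{theorem}

\begin{proof}
For the construction, split $Y$ into two parts of sizes $\lceil n/2\rceil$ and $\lfloor n/2\rfloor$. On label $y$, read the part $A$ that contains $y$ and output
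\[
\tfrac13\Big[(1-Q(A))^2+\|Q(\cdot\mid A)-e_y\|_2^2\Big].
\]
Here a distribution conditioned on a part of mass zero is taken to be uniform on that part. This is a sum of Brier scores and is proper. For $y\in A$, three times its regret is at least
\[
\big(P(A)-Q(A)\big)^2+P(A)\big(P(y\mid A)-Q(y\mid A)\big)^2 .
\]
Since $|P(y)-Q(y)|\le|P(A)-Q(A)|+P(A)\,|P(y\mid A)-Q(y\mid A)|$, the multiplier is at most~6.

For the lower bound, suppose a strictly proper rule makes at most $q$ probes, where $2q<n$. Let $\phi_b(t)$ be the output of the blank run for $(b,t)$. Claim~\ref{clm:three} below supplies three labels $a,b,c$, an interval $J$ and a sequence $s_k$. We consider only vectors supported on these labels, and list their masses in the order $a,b,c$.

First we vary the mass of $c$. Recall that $S(\cdot,c)$ is nonincreasing when mass is added to $c$ and the vector is renormalized. So the claim gives
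\[
\phi_c(s_k)\le S(Q,c)\le\phi_c(s_{k+1})\qquad\text{whenever } s_{k+1}\le Q(c)\le s_k .
\]
Because the rule is bounded, $\phi_c(s_k)$ increases to a finite limit $\kappa$. Thus $S(Q,c)\to\kappa$ uniformly as $Q(c)\downarrow0$. By \eqref{eq:int}, for every $\beta>0$,
\begin{equation}\label{eq:kappa}
H(1-\tau,\beta,\tau)=H(1-\tau,\beta,0)+\kappa\tau+o(\tau)\qquad\text{as }\tau\downarrow0 .
\end{equation}

Next we vary the mass of $b$. Let $J'$ be the interval of those $\beta$ with $\beta/(1+\beta)\in J$. For each $\tau\in[0,1]$, the loss on label $b$ at the distribution proportional to $(1-\tau,\beta,\tau)$ is monotone in $\beta$. On a dense subset of $J'$ it equals $\phi_b(\beta/(1+\beta))$, whatever $\tau$ is. Two monotone functions that agree on a dense set agree almost everywhere. So \eqref{eq:int} shows that
\[
H(1-\tau,\beta,\tau)-H(1,\beta,0)\quad\text{does not depend on }\beta\in J'.
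\]

Divide this difference by $\tau$ and let $\tau\downarrow0$. By \eqref{eq:kappa} and homogeneity, the limit is $\kappa-g'_-(1/\beta)$, where $g'_-$ is the left derivative of $g(m)=H(me_a+e_b)$. Hence $g'_-$ is constant on an interval. This contradicts the strict concavity of $g$.
\end{proof}

The threshold $n/2$ comes from the choice of the three labels.

\begin{claim}\label{clm:three}
Suppose a deterministic strictly proper rule makes at most $q<n/2$ probes. Then there are distinct labels $a,b,c$, a dense subset $T$ of an open interval $J\subseteq(0,1)$, and a sequence $s_k\downarrow0$ in $(0,1)$, such that every $Q$ supported on $\{a,b,c\}$ satisfies
\[
S(Q,b)=\phi_b(Q(b))\ \text{ if } Q(b)\in T,
\qquad
S(Q,c)=\phi_c(s_k)\ \text{ if } Q(c)=s_k .
\]
\end{claim}

\begin{proof}
For any label $b$, the blank run for $(b,t)$ must probe $b$. Otherwise, take a label $a\ne b$ that it does not probe. Then $S(\cdot,b)$ is constant on the distributions supported on $\{a,b\}$, and \eqref{eq:int} makes $H(e_a+me_b)$ affine in $m$, which is impossible. So the set $N(b,t)$ of \emph{other} labels probed by this run has size at most $q-1$.

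There are finitely many possible sets. Hence, for each label $b$, some set $N_0(b)$ equals $N(b,t)$ along a sequence $t\downarrow0$. Also, some set $N_1(b)$ equals $N(b,t)$ on a dense subset of an interval, because a finite union of nowhere dense sets cannot cover $(0,1)$.

At most $2n(q-1)<n(n-1)$ ordered pairs $(b,c)$ of distinct labels have $c\in N_1(b)$ or $b\in N_0(c)$. Choose a pair with neither property. The set $\{b,c\}\cup N_1(b)\cup N_0(c)$ has at most $2q<n$ elements, so we can choose $a$ outside it. Under the conditions of the claim, the real run then receives the same answers as the blank run.
\end{proof}

Forbidding zero probabilities does not make the multiplier finite. Suppose a deterministic rule with $q$ probes is proper with multiplier $C<\infty$ on strictly positive distributions. Run it on the array with entries $(1-\frac1k)Q(y)+\frac1{kn}$, and take the limit of each probe and of the output along a fixed nonprincipal ultrafilter on $k$. Each perturbed entry depends only on the corresponding entry of $Q$, so the limit is a rule with $q$ probes on the whole simplex. The inequality $\ell_P(Q)\le C\sum_yP(y)[S(Q,y)-S(P,y)]$ passes to the limit, and Theorem~\ref{thm:half} gives $q\ge n/2$.

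\subsection{Randomized Rules}\label{sec:rand}

With randomness, even one probe gives a finite multiplier. Algorithm~\ref{alg:bucket} applies a smoothed log loss to a random coarsening of the labels.

\begin{algorithm}[ht]
\caption{Bucket Rule (flat estimator $Q$, label $y$, budget $q$, smoothing $\delta$)}\label{alg:bucket}
\begin{enumerate}
\item Order the labels uniformly at random, and cut the order into $k=\lceil n/q\rceil$ buckets of size at most $q$.
\item With probability $1-\delta$, let $A$ be the bucket of $y$. Otherwise let $A$ be a uniformly random bucket.
\item Probe the labels of $A$, and output $-\ln\big((1-\delta)Q(A)+\delta/k\big)\big/\ln(k/\delta)$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:rand}
For flat estimators, the best multiplier of a randomized proper rule with $q\ge1$ probes is $(\frac12+o(1))\ln(n/q)$ as $n/q\to\infty$.
\end{theorem}

\begin{proof}
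Put $\lambda=\ln(n/q)$ and $\delta=1/\lambda$, and assume that $\lambda$ is large.

For the upper bound we use Algorithm~\ref{alg:bucket}. Given the buckets, $A$ has distribution $\tilde P(A)=(1-\delta)P(A)+\delta/k$, and the output is a scaled log loss of the similarly smoothed $\tilde Q$. So the rule is proper, with regret $\E\,\mathrm{KL}(\tilde P\|\tilde Q)/\ln(k/\delta)$. Fix a label $y$ and let $A_y$ be its bucket. Pinsker's inequality gives
\[
\mathrm{KL}(\tilde P\|\tilde Q)\ge2(1-\delta)^2\big(P(A_y)-Q(A_y)\big)^2 .
\]
Every other label lies in $A_y$ with the same probability $\pi\le q/n$. Since $P-Q$ sums to zero, $\E[P(A_y)-Q(A_y)]=(1-\pi)(P(y)-Q(y))$. By Jensen's inequality, the multiplier is at most
\[
\frac{\ln(k/\delta)}{2(1-\delta)^2(1-q/n)^2}=\big(\tfrac12+o(1)\big)\lambda .
\]

For the lower bound, take a proper rule with multiplier $C$. Let $\phi(t)\in[0,1]$ be the expected output of the blank run for $(b,t)$, with $b$ uniformly random. Place a probability vector $(t_1,t_2,t_3)$ on a uniformly random triple of distinct labels. The run on the $i$th label agrees with its blank run unless the blank run probes one of the other two labels. That has probability at most $\eta=2q/(n-1)$, so the expected loss is within $\eta$ of $\phi(t_i)$. Consequently, all probability vectors $P,Q$ with three coordinates satisfy
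\begin{equation}\label{eq:approx}
\sum_{i=1}^3P_i\,\big[\phi(Q_i)-\phi(P_i)\big]\ge\ell_P(Q)/C-2\eta .
\end{equation}

First take $P=(\frac12+\delta,\frac12-\delta,0)$ and $Q=(\frac12-\delta,\frac12+\delta,0)$. Then $\ell_P(Q)=4\delta^2$, and \eqref{eq:approx} becomes
\[
\frac{\phi(\frac12-\delta)-\phi(\frac12+\delta)}{2\delta}\ge\sigma:=\frac1C-\frac{\eta}{2\delta^2}.
\]
If $\sigma\le0$, then $C\ge2\delta^2/\eta\ge\lambda$ and we are done. Otherwise, divide $[\frac12-\delta,\frac12+\delta]$ into $\lceil2\delta/(\eta\lambda^2)\rceil$ equal intervals. Their length is $w=(1-o(1))\eta\lambda^2$, and one of them, say $[s,s+w]$, has $\phi(s)-\phi(s+w)\ge\sigma w$.

Now let $t=jw$ for an integer $1\le j\le1/(4w)$. Apply \eqref{eq:approx} to $P=(t,\,s,\,1-t-s)$ and $Q=(t-w,\,s+w,\,1-t-s)$, using only $\ell_P(Q)\ge0$. This gives $t\,[\phi(t-w)-\phi(t)]\ge s\sigma w-2\eta$, and so
\[
\phi((j-1)w)-\phi(jw)\ge\frac1j\Big[\big(\tfrac12-\delta\big)\sigma-\frac{2\eta}{w}\Big].
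\]
The left sides sum to at most~1, while $\sum_j1/j\ge\ln\frac1{4w}=(1-o(1))\lambda$. Both $\eta/w$ and $\eta/\delta^2$ are $O(\lambda^{-2})$. Therefore $(\frac12-\delta)/C\le(1+o(1))/\lambda$, which is the claimed bound.
\end{proof}

\begin{thebibliography}{99}

\bibitem{bernardo}
J.~M. Bernardo. Expected information as expected utility. \emph{Annals of Statistics}, 7:686--690, 1979.

\bibitem{cpt}
A.~Beygelzimer, J.~Langford, Y.~Lifshits, G.~Sorkin, and A.~Strehl. Conditional probability tree estimation analysis and algorithms. \emph{UAI}, 2009. arXiv:0903.4217.

\bibitem{brier}
G.~W. Brier. Verification of forecasts expressed in terms of probability. \emph{Monthly Weather Review}, 78:1--3, 1950.

\bibitem{dlp}
A.~P. Dawid, S.~Lauritzen, and M.~Parry. Proper local scoring rules on discrete sample spaces. \emph{Annals of Statistics}, 40:593--608, 2012.

\bibitem{eh}
A.~Ehrenfeucht and D.~Haussler. Learning decision trees from random examples. \emph{Information and Computation}, 82:231--246, 1989.

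\bibitem{fkw}
R.~Frongillo, D.~Kimpara, and B.~Waggoner. Proper losses for discrete generative models. arXiv:2211.03761, 2022.

\bibitem{hmw}
N.~Haghtalab, C.~Musco, and B.~Waggoner. Toward a characterization of loss functions for distribution learning. \emph{NeurIPS}, 2019. arXiv:1906.02652.

\bibitem{hb}
A.~D. Hendrickson and R.~J. Buehler. Proper scores for probability forecasters. \emph{Annals of Mathematical Statistics}, 42:1916--1921, 1971.

\bibitem{mach}
Q.~Huang, Y.~Wang, T.~Medini, and A.~Shrivastava. Extreme classification in log memory. arXiv:1810.04254, 2018.

\bibitem{langford}
J.~Langford. Robust efficient conditional probability estimation. Open problem, \emph{COLT}, 2010.

\bibitem{nemirovski}
A.~Nemirovski. On parallel complexity of nonsmooth convex optimization. \emph{Journal of Complexity}, 10:451--463, 1994.

\bibitem{rohatgi}
D.~Rohatgi, A.~Block, A.~Huang, A.~Krishnamurthy, and D.~J. Foster. Computational-statistical tradeoffs at the next-token prediction barrier: Autoregressive and imitation learning under misspecification. arXiv:2502.12465, 2025.

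\bibitem{savage}
L.~J. Savage. Elicitation of personal probabilities and expectations. \emph{Journal of the American Statistical Association}, 66:783--801, 1971.

\bibitem{shao}
C.~Shao, F.~Meng, Y.~Liu, and J.~Zhou. Language generation with strictly proper scoring rules. \emph{ICML}, 2024.

\bibitem{plt}
M.~Wydmuch, K.~Jasinska, M.~Kuznetsov, R.~Busa-Fekete, and K.~Dembczy\'nski. A no-regret generalization of hierarchical softmax to extreme multi-label classification. \emph{NeurIPS}, 2018. arXiv:1810.11671.

\end{thebibliography}

\end{document}
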